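# Variance-Optimal Reinforcement Learning without a Model of the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that optimal variance-dependent regret in reinforcement learning requires no assumptions about variances. Given a Bellman complete class of $N$ value functions with eluder dimension $d$, our algorithm has regret $\tilde O(\sqrt{d\Lambda\log N})$ plus a lower-order term, where $\Lambda$ is the total variance it encounters. Earlier bounds of this strength for general classes require the learner to represent second moments, return distributions, or the transition model. We use variance forecasts that may be wrong at every point, but are multicalibrated on the regions where candidate value functions disagree. As applications, we obtain minimax optimal regret under linear Bellman completeness and a horizon-free bound for discounted problems. We also close the $\sqrt d$ gap between the upper and lower bounds for contextual bandits with unknown, adversarial variances.

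## 1 Introduction

A learner exploring an unknown environment should pay only for the noise that it meets. Consider $K$ episodes of a Markov decision process (MDP) with $H$ steps and total reward in $[0,1]$. At each step, the learner approximates the optimal action values by a class of $N$ functions with eluder dimension $d_0$. The standard assumption is *Bellman completeness*: the Bellman backup of a function in the class is again in the class. Under this assumption, regret $\tilde O(H\sqrt{d_0K\log N})$ is attainable (Jin et al., 2021). This bound treats each step as if it had variance one, although the variances of all $H$ steps sum to a constant in expectation.

Sharper guarantees are known when the learner can model the variance. Agarwal et al. (2023) and Zhao et al. (2024) obtain the optimal leading term $\tilde O(\sqrt{Hd_0K\log N})$. They assume that the class represents the first *and second* moments of the backup of *every* bounded function. K. Wang et al. (2024) obtain regret that scales with the variance of the return, assuming completeness for entire return distributions.

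A class of value functions need not contain any such information. Imagine two patients who have the same expected response to a treatment under every function in the class. One responds predictably and the other erratically. The class cannot tell them apart, and neither will be seen again.

This difficulty already arises for contextual bandits, where $H=1$. With total variance $\Lambda$ and eluder dimension $d$, the known upper bounds scale as $d\sqrt\Lambda$ (Jia et al., 2024; Pacchiano, 2025), while the lower bound scales as $\sqrt{d\Lambda}$ (Jia et al., 2024).

We settle whether a model of the variance is needed for optimal regret: it is not. The table compares leading terms, up to logarithmic factors, with the best earlier bounds we know under the same assumptions.

| Setting | Earlier bound | This paper |
|---|---|---|
| $H$ steps, Bellman completeness | $H\sqrt{d_0K\log N}$ (Jin et al., 2021) | $\sqrt{Hd_0\min\{\Lambda,K\}\log N}$ |
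| Linear Bellman completeness, dimension $p$ | $pH\sqrt K$ (Zanette et al., 2020) | $p\sqrt{H\min\{\Lambda,K\}}$ |
| Contextual bandits, unknown variances | $d\sqrt{\Lambda\log N}$ (Jia et al., 2024; Pacchiano, 2025) | $\sqrt{d\Lambda\log N}$ |

Section 4 compares these bounds with known lower bounds.

### 1.1 Overview of the Method and Results

#### 1.1.1 The Obstacle Posed by Unknown Variances

We argue informally, starting with bandits. Suppose a candidate function errs by $\alpha$ on $m$ past rounds. A test on those rounds rejects it once $m\alpha$ exceeds their noise. If all we know about this noise is that its total variance is at most $\Lambda$, the candidate can survive until $m\approx\sqrt{\Lambda\log N}/\alpha$. The eluder argument multiplies this count by $d$, which gives regret $d\sqrt{\Lambda\log N}$. In effect, the same noisy rounds are charged $d$ times.

If variances were known, we could sort the rounds into bins by variance and test within each bin. In the bin with variance $v$, a candidate would survive only until $m\approx (v/\alpha^2+1/\alpha)\log N$. This gives the optimal rate.

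#### 1.1.2 Calibrated Bins

The binning argument uses only two facts:

1. Within bin $v$, the average squared residual is $O(v)$ on every region where two candidates disagree.
2. The bin values, summed over all rounds, are $O(\Lambda)$.

Neither says that any particular round is in the correct bin. Both are multicalibration constraints, which can be met online for an arbitrary sequence of residuals. The usual calibration error, of order the square root of the number of rounds, would be too large for us. Section 3.1 accepts a constant multiplicative error and obtains an additive error that is only logarithmic.

#### 1.1.3 From Bandits to Long Horizons

In an MDP, each candidate supplies its own regression targets and so has its own variances. One set of bins must serve all candidates that survive. We therefore act greedily with respect to the *pointwise* maximum of the survivors. This maximum need not lie in the class, because we never regress on it. Along the resulting trajectories, the residuals of any two survivors differ by an amount controlled by the same quantity that bounds the regret. The discrepancy then contributes only a lower-order term.

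### 1.2 Further Related Work

Multicalibration is due to Hébert-Johnson et al. (2018). We use two techniques of Jung et al. (2021): calibrating against squared residuals of a mean predictor, and substituting calibrated moments for true ones in a tail bound. Gupta et al. (2022) give online versions with additive error. Our forecaster combines the device of mixing two adjacent forecasts (Foster, 1999; Gupta et al., 2022) with a nonincreasing capital process (Vovk et al., 2005) and the product update of Cesa-Bianchi et al. (2007).

Our tests, which are empirical Bernstein inequalities with clipped weights, have the form introduced for linear models by Zhang et al. (2021). Zhao et al. (2023) obtain optimal variance-dependent regret for linear bandits through a concentration inequality specific to linear regression. He et al. (2023) attain the minimax rate for linear MDPs, in which second moments are linear. Our counting argument is that of Russo and Van Roy (2013). Wen and Van Roy (2013) use pointwise optimism over surviving value functions in deterministic systems. Total variance arguments are standard in the tabular case (e.g. Azar et al., 2017).

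Horizon-free, variance-dependent bounds are known given a realizable class of transition *models* (Huang et al., 2024; Z. Wang et al., 2025). Horizon-free bounds are also known for linear and tabular MDPs (Zhang et al., 2024; Zhou et al., 2026). Jin et al. (2021) and K. Wang et al. (2024) allow distributional versions of the eluder dimension, which can be smaller than the standard version used here.

## 2 Preliminaries

An MDP has states $\mathcal S$, a finite action set $\mathcal A$, and a terminal state $\bot$. Playing $x=(s,a)$ produces a reward $r\in[0,1]$ and a successor $s'\in\mathcal S\cup\{\bot\}$ from an unknown joint law. From every state and under every policy, an episode almost surely terminates and has total reward at most $1$. Let $H\le\infty$ bound its length. We suppress measurability conditions.

For $f:\mathcal S\times\mathcal A\to[0,1]$, write
$$V_f(s)=\max_a f(s,a),\qquad V_f(\bot)=0,\qquad (Tf)(x)=\mathbb E[r+V_f(s')\mid x].$$
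The optimal action values satisfy $Q^*=TQ^*$, and $V^*=V_{Q^*}$. The value of a policy $\pi$ is $V^\pi$.

In episode $k\le K$, an adaptive adversary chooses a start state $s^k$ and the learner follows a policy $\pi_k$, obtaining total reward $Y_k$. We write $\mathbb E_k$ and $\mathrm{Var}_k$ for moments conditional on the earlier episodes and $s^k$. Steps are numbered consecutively across episodes, and step $t$ produces $(x_t,r_t,s'_t)$. Define
$$\mathrm{Reg}=\sum_{k}\big(V^*(s^k)-V^{\pi_k}(s^k)\big),\qquad \Lambda=\sum_t\mathrm{Var}\big(r_t+V^*(s'_t)\mid x_t\big).$$

The learner is given $\delta\in(0,1/2]$ and an integer $n\ge\max\{2,K\}$, intended as a bound on the total number of steps. For finite $H$ one can take $n=\max\{2,KH\}$.

To treat time-dependent and stationary problems together, we partition $\mathcal S$ into known *layers* $\mathcal S_1,\dots,\mathcal S_M$, with $M\le n$. All nonterminal successors of layer $j$ lie in one known layer $j^+$. A finite-horizon MDP has $M=H$ and $j^+=\min\{j+1,H\}$. A stationary MDP has $M=1$.

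For each layer the learner has a class $\mathcal F_j$ of at most $N$ functions $\mathcal S_j\times\mathcal A\to[0,1]$. We regard $f\in\mathcal F=\prod_j\mathcal F_j$ as a function on $\mathcal S\times\mathcal A$.

**Assumption 2.1 (Realizability and completeness).** Some $f^\circ\in\mathcal F$ has $\|f^\circ-Q^*\|_\infty\le1/n$. For every $j$ and $g\in\mathcal F_{j^+}$, some $\tilde T_jg\in\mathcal F_j$ is within $1/n$ of $Tg$ everywhere on layer $j$.

**Definition 2.1 (Eluder dimension).** Points $x_1,\dots,x_m$ form an *$\alpha$-eluder sequence* for $\mathcal F_j$ if for every $i$ there is $\Delta\in\mathcal F_j-\mathcal F_j$ with $|\Delta(x_i)|>\alpha$ and $\sum_{l<i}\Delta(x_l)^2\le\alpha^2$. Let $d_j\ge1$ bound the length of all such sequences with $\alpha\ge1/(2n)$, and let $d=\sum_jd_j$.

**Remark 2.1.** An infinite class that is exactly realizable and complete can be replaced by a $1/n$-net contained in it. The net satisfies Assumption 2.1 and has no larger eluder dimension.

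A *pair* in layer $j$ is an element $q=(g,g')$ of $\mathcal F_j\times\mathcal F_{j^+}$. At a step $t$ in that layer, its *residual* is
$$e_t(q)=g(x_t)-r_t-V_{g'}(s'_t)\in[-2,1].$$
The layer-$j$ pair of $f\in\mathcal F$ is $(f_j,f_{j^+})$. For any $[0,1]$-valued $f$, we likewise write $e_t(f)=f(x_t)-r_t-V_f(s'_t)$. For $f\in\mathcal F$, let $\Delta_f=f_j-\tilde T_jf_{j^+}$ on layer $j$, so that $|f-Tf|\le|\Delta_f|+1/n$.

Throughout, we use
$$L=6\ln(2Nn/\delta),\qquad \iota=\lceil\log_2(8n/\delta)\rceil,\qquad \mathcal V=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}.$$
The grid $\mathcal V$ has $J\le\min\{\iota,n\}$ points, and its smallest point $v_{\min}$ lies in $(1/(2n),1/n]$. The symbol $\lesssim$ hides only absolute constants.

We need three standard facts, which are proved in Appendix A.

**Lemma 2.1 (Concentration).** Let $(X_t)$ be adapted, with conditional means $\mu_t$.

(a) If $X_t\in[0,c]$, then each of the following holds for all partial sums with probability at least $1-e^{-L}$:
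$$\textstyle\sum X_t\le2\sum\mu_t+cL,\qquad\qquad \sum\mu_t\le2\sum X_t+2cL.$$

(b) If $|X_t|\le2$ and $|\mu_t|\le2/n$, then with probability at least $1-2Je^{-L}$, all partial sums of length at most $n$ satisfy
$$\textstyle\big|\sum X_t\big|\le3\sqrt{L\sum X_t^2}+10L.$$

**Lemma 2.2 (Total variance).** Run a policy $\pi:\mathcal S\to\mathcal A$ from any state $s$, and let $Y$ be the total reward. Then
$$\textstyle\mathbb E\sum_he_h(Q^*)^2\le2\,\mathrm{Var}(Y)+4\big(V^*(s)-V^\pi(s)\big),\qquad \Pr\big[\sum_he_h(Q^*)^2>14\iota\big]\le2^{-\iota}.$$

**Lemma 2.3 (Counting).** Let $\alpha\in\mathcal V$. Suppose that points $x_1,\dots,x_m$ and functions $\Delta_1,\dots,\Delta_m\in\mathcal F_j-\mathcal F_j$ satisfy, for all $i$,
$$\textstyle|\Delta_i(x_i)|>\alpha\qquad\text{and}\qquad\sum_{l<i}\min\{\Delta_i(x_l)^2/\alpha^2,1\}\le\beta.$$
Then $m\le d_j(\beta+1)$.

## 3 Achieving Variance-Optimal Regret

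### 3.1 Multicalibration with Multiplicative Error

Fix a finite collection $\mathcal G$ of $[0,1]$-valued functions of $x$, called *groups*. In round $t$, a forecaster sees $x_t$, outputs a distribution $p_t$ on $\mathcal V$, and then sees a label $z_t\in[0,1]$. We interpret $p_t$ as splitting the round among bins, so no randomization is involved. Let $v^-=v/2$, except that $v_{\min}^-=0$.

> **Algorithm 1: Forecaster$(\mathcal G)$**
>
> Initialize $P_{c,v}=P'_v=1$ for all $c\in\mathcal G$ and $v\in\mathcal V$. In round $t$:
>
> 1. Compute $u_v=\sum_{c}P_{c,v}\,c(x_t)-P'_v$ for each $v$.
> 2. If $u_{v_{\min}}\le0$, put all of $p_t$ on $v_{\min}$. Otherwise, if $u_1\ge0$, put all of it on $1$. Otherwise, find $v$ with $u_v>0\ge u_{2v}$, and choose $p_t$ on $\{v,2v\}$ so that $p_t(v)u_v+p_t(2v)u_{2v}=0$.
> 3. On seeing $z_t$, multiply each $P_{c,v}$ by $1+\frac12p_t(v)c(x_t)(z_t-v)$ and each $P'_v$ by $1+\frac12p_t(v)(v^--z_t)$.

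**Theorem 3.1.** Suppose $J(|\mathcal G|+1)\le e^L$. On every sequence of at most $n$ rounds, Algorithm 1 satisfies:

1. **No group is underestimated.** For all $c\in\mathcal G$ and $v\in\mathcal V$,
$$\sum_tp_t(v)c(x_t)z_t\le3v\sum_tp_t(v)c(x_t)+4L.$$
2. **The total is not overestimated.**
$$\sum_t\sum_vp_t(v)\,v\le6\sum_tz_t+8JL+1.$$

*Proof.* Let $\Phi$ be the sum of all the $P_{c,v}$ and $P'_v$, each of which stays positive. For any choice of $\theta_v\in[v^-,v]$, twice the change in $\Phi$ in round $t$ is
$$\sum_vp_t(v)\Big[\sum_cP_{c,v}c(x_t)(z_t-v)+P'_v(v^--z_t)\Big]\le\sum_vp_t(v)u_v(z_t-\theta_v).$$
In the three cases of step 2, take $\theta_{v_{\min}}=0$, $\theta_1=1$, and $\theta_v=\theta_{2v}=v$, respectively. In each case the right side is at most $0$. Hence $\Phi$, and so every $P_{c,v}$ and $P'_v$, stays at most $e^L$.

We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. For $a,b,\omega\in[0,1]$, this gives
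$$\ln\big(1+\tfrac12\omega(a-b)\big)\ge\tfrac14\omega(a-3b).$$
Applying this to the factors of $P_{c,v}$ proves the first claim. Applying it to $P'_v$ gives $\sum_tp_t(v)v^-\le3\sum_tp_t(v)z_t+4L$. Double this and sum over $v>v_{\min}$. The remaining bin contributes at most $nv_{\min}\le1$, which proves the second claim. ∎

### 3.2 Elimination within Calibrated Bins

Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and define
$$\Omega_j=\{\mathrm{clip}(\Delta/\alpha):\Delta\in\mathcal F_j-\mathcal F_j,\ \alpha\in\mathcal V\},\qquad \mathcal G_j=\{w^2:w\in\Omega_j\}.$$
Since $|\mathcal G_j|\le N^2J$, Theorem 3.1 applies to these groups.

> **Algorithm 2: CalibratedElimination$(\mathcal F,n,\delta)$**
>
> Set $\mathcal C_1=\mathcal F$. In each layer $j$, start one copy of Forecaster$(\mathcal G_j)$ for every pair, and one extra copy. In episode $k$:
>
> 1. Let $U_k(x)=\max_{f\in\mathcal C_k}f(x)$, and follow a greedy policy $\pi_k(s)\in\arg\max_aU_k(s,a)$.
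> 2. Give each step $t$ to the forecasters of its layer. The copy for pair $q$ receives the label $e_t(q)^2/4$. The extra copy receives $\max_{f\in\mathcal C_k}e_t(f)^2/4$.
> 3. Let $\mathcal C_{k+1}$ consist of those $f\in\mathcal C_k$ whose pair $q$ in every layer $j$ passes both tests below.
>
> **(T1)** Over the layer-$j$ steps of episode $k$, $\ \sum_te_t(q)^2\le32\iota$.
>
> **(T2)** Over all layer-$j$ steps so far, for the outputs $p_t$ of every forecaster of that layer, every $v\in\mathcal V$, and every $w\in\Omega_j$,
> $$\Big|\sum_tp_t(v)w(x_t)e_t(q)\Big|\le3\sqrt{L\sum_t\big(p_t(v)w(x_t)e_t(q)\big)^2}+10L.$$

A maximum over the empty set is taken to be $0$. We first check that the tests are valid.

**Lemma 3.1.** With probability at least $1-\delta/4$, the following hold if the run takes at most $n$ steps.

1. The pairs of $f^\circ$, and all pairs $(\tilde T_jg,g)$, always satisfy (T2).
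2. Every episode has $\sum_te_t(Q^*)^2\le14\iota$.
3. $f^\circ\in\mathcal C_k$ for all $k$.

*Proof.* The residuals of the pairs in claim 1 have conditional mean at most $2/n$ in absolute value. The multiplier $p_t(v)w(x_t)$ is determined before $(r_t,s'_t)$ is drawn, so Lemma 2.1(b) applies. A union bound over layers, pairs, forecasters, bins and weights gives failure probability at most
$$M\cdot N^2\cdot(N^2+1)\cdot J\cdot N^2J\cdot2Je^{-L}\le\delta/8.$$
By Lemma 2.2, claim 2 fails with probability at most $K2^{-\iota}\le\delta/8$. Finally, $|e_t(f^\circ)-e_t(Q^*)|\le2/n$, so every episode has $\sum_te_t(f^\circ)^2\le28\iota+8/n\le32\iota$. Thus $f^\circ$ also passes (T1). ∎

Call a run *good* if it takes at most $n$ steps and these three claims hold.

Calibration is what gives the tests their power. Let $I_j^k$ be the set of layer-$j$ steps in episodes before $k$.

**Definition 3.1 (Excess).** Select one forecaster in each layer, and write $p_t$ and $z_t$ for the selected output and label at step $t$. The selection has *excess at most $\kappa$* if, for all $j$, all $k\le K$ and all $f\in\mathcal C_k$,
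$$\sum_{t\in I_j^k}\big(e_t(f)^2-8z_t\big)_+\le\kappa.$$

The selection is made only in the analysis.

**Lemma 3.2.** On a good run, fix a selection with excess at most $\kappa$, and put $\Gamma=L+\sqrt{L\kappa}$. For all $j$ and $k$, all $f\in\mathcal C_k$, and all $v,\alpha\in\mathcal V$,
$$\sum_{t\in I_j^k}p_t(v)\min\{\Delta_f(x_t)^2/\alpha^2,1\}\lesssim\frac{vL}{\alpha^2}+\frac\Gamma\alpha.$$

*Proof.* All sums are over $I_j^k$. Abbreviate $p_t=p_t(v)$, $\Delta_t=\Delta_f(x_t)$, $w_t=\mathrm{clip}(\Delta_t/\alpha)$ and $e_t=e_t(f)$. The pair $(\tilde T_jf_{j^+},f_{j^+})$ has residual $e'_t=e_t-\Delta_t$. Put
$$S=\sum p_tw_t\Delta_t,\qquad A=\sum(p_tw_te_t)^2,\qquad A'=\sum(p_tw_te'_t)^2.$$
Since $\alpha w_t^2\le w_t\Delta_t\le1$, we have $\sum p_tw_t^2\le S/\alpha$. By the triangle inequality we also have $\sqrt{A'}\le\sqrt A+\sqrt S$.

The pair of $f$ satisfies (T2) because $f\in\mathcal C_k$, and the other pair satisfies it because the run is good. Therefore
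$$S=\sum p_tw_te_t-\sum p_tw_te'_t\le6\sqrt{LA}+3\sqrt{LS}+20L,$$
and so $S\lesssim\sqrt{LA}+L$.

By Definition 3.1, and by part 1 of Theorem 3.1 for the group $w^2$,
$$A\le8\sum p_tw_t^2z_t+\kappa\le24v\sum p_tw_t^2+32L+\kappa\le\frac{24vS}{\alpha}+32L+\kappa.$$
Thus $S\lesssim\sqrt{LvS/\alpha}+\Gamma$, which implies $S\lesssim vL/\alpha+\Gamma$. The sum in the statement equals $\sum p_tw_t^2\le S/\alpha$. ∎

### 3.3 Pointwise Optimism

Consider an episode $k$, and index its steps by $h=1,2,\dots$. All quantities are zero after termination. Define
$$b_k(x)=\max_{f\in\mathcal C_k}|\Delta_f(x)|+\frac1n,\qquad B_k=\min\Big\{1,\sum_hb_k(x_h)\Big\}.$$
Let $\tau$ be the first $h$ with $\sum_{l\le h}b_k(x_l)>1$, or $\infty$ if there is none. Then
$$\sum_{h<\tau}b_k(x_h)\le B_k\le\sum_{h\le\tau}b_k(x_h),\qquad \mathbf 1\{\tau<\infty\}\le B_k.\tag{1}$$
Define the *width* $W_k=U_k-\min_{f\in\mathcal C_k}f$, with $W_k=0$ if $\mathcal C_k$ is empty.

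**Lemma 3.3.** If $\mathcal C_k$ is nonempty, then:

1. **Value.** $V_{U_k}(s^k)-V^{\pi_k}(s^k)\le2\,\mathbb E_kB_k$.
2. **Width.** For every $h$, $\ \mathbb E_kW_k(x_h)\le3\,\mathbb E_kB_k$.
3. **Residuals.** For all $f,f'\in\mathcal C_k$, $\ \mathbb E_k\sum_{h<\tau}\big(e_h(f)-e_h(f')\big)^2\le20\,\mathbb E_kB_k$.

*Proof.* We drop the index $k$. The event $\{h<\tau\}$ is determined by $x_1,\dots,x_h$. The functions below are bounded and the episode terminates almost surely, so we may sum one-step inequalities over $h<\tau$ and telescope in expectation.

**Value.** Every $f\in\mathcal C$ has $|f-Tf|\le b$ and $Tf\le TU$. Hence $U\le b+TU$. Since the policy is greedy for $U$,
$$U(x_h)\le b(x_h)+\mathbb E[r_h+U(x_{h+1})\mid x_h].\tag{2}$$
Summing over $h<\tau$ gives $U(x_1)\le\mathbb E\sum_{h<\tau}b(x_h)+V^\pi(s_1)+\Pr[\tau<\infty]$. Now apply (1).

**Width.** Let $\ell=\min_{f\in\mathcal C}f$. Every $f\in\mathcal C$ has $V_f(s_{h+1})\ge\ell(x_{h+1})$, so
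$$\ell(x_h)\ge-b(x_h)+\mathbb E[r_h+\ell(x_{h+1})\mid x_h].$$
Subtracting this from (2) gives $W(x_h)\le2b(x_h)+\mathbb E[W(x_{h+1})\mid x_h]$. On $\{h<\tau\}$, iterate this inequality until $\tau$. On $\{h\ge\tau\}$, use $W\le1$. We obtain
$$\mathbb EW(x_h)\le2\,\mathbb E\sum_{l<\tau}b(x_l)+\Pr[\tau<\infty]\le3\,\mathbb EB.$$

**Residuals.** Put $D_h=(U-f)(x_h)$ and $D'_h=(V_U-V_f)(s_h)$. Then $0\le D'_h\le D_h\le1$ and $e_h(U)-e_h(f)=D_h-D'_{h+1}$. From $U\le b+TU$ and $f\ge Tf-b$, we get $D_h\le2b(x_h)+\mathbb E[D'_{h+1}\mid x_h]$. Conditionally on $x_h$, it follows that
$$\mathbb E(D_h-D'_{h+1})^2=\mathbb E(D'_{h+1})^2-D_h^2+2D_h(D_h-\mathbb ED'_{h+1})\le\mathbb ED_{h+1}^2-D_h^2+4b(x_h).$$
Summing over $h<\tau$ gives
$$\mathbb E\sum_{h<\tau}\big(e_h(U)-e_h(f)\big)^2\le\Pr[\tau<\infty]+4\,\mathbb EB\le5\,\mathbb EB.$$
The same holds for $f'$, and $(a+a')^2\le2a^2+2a'^2$ finishes the proof. ∎

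### 3.4 The Regret Bound

It remains to bound the sum of the $B_k$.

**Lemma 3.4.** On a good run, fix a selection with excess at most $\kappa$, and let $Z=\sum_tz_t$ be the sum of its labels. Then
$$\sum_kB_k\lesssim\sqrt{\iota dLZ}+\iota^2d\big(L+\sqrt{L\kappa}\big).$$

*Proof.* Call a step *counted* if $h\le\tau$ in its episode. Each $p_t$ is supported on at most two points, so we can assign step $t$ to a bin $v$ with $p_t(v)\ge1/2$. Let $\mathcal T_{j,v}$ be the set of counted steps in layer $j$ assigned to bin $v$, and let $m_{j,v}$ be its size. For a step $t$ in episode $k$, put $a_t=\max_{f\in\mathcal C_k}|\Delta_f(x_t)|\in[0,1]$.

Fix $j$, $v$ and $\alpha\in\mathcal V$. Take $t\in\mathcal T_{j,v}$ with $a_t>\alpha$, and let $f\in\mathcal C_k$ attain the maximum. Consider the sum of $\min\{\Delta_f(x_l)^2/\alpha^2,1\}$ over earlier steps $l\in\mathcal T_{j,v}$.

- Steps from earlier episodes contribute $O(vL/\alpha^2+\Gamma/\alpha)$, by Lemma 3.2 and $p_l(v)\ge1/2$.
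- Steps from the current episode precede $\tau$, and each contributes at most $b_k(x_l)/\alpha$. By (1), together they contribute at most $1/\alpha$.

Lemma 2.3 now gives
$$\big|\{t\in\mathcal T_{j,v}:a_t>\alpha\}\big|\lesssim d_j\big(vL/\alpha^2+\Gamma/\alpha\big).$$
This count is also at most $m_{j,v}$. Since $a_t\le1/n+\sum_{\alpha\in\mathcal V}2\alpha\mathbf 1\{a_t>\alpha\}$,
$$\sum_{t\in\mathcal T_{j,v}}\Big(a_t+\frac1n\Big)\lesssim\frac{m_{j,v}}n+\sum_{\alpha\in\mathcal V}\min\Big\{\alpha m_{j,v},\frac{d_jvL}\alpha\Big\}+Jd_j\Gamma.$$
The middle sum splits into two geometric series and is at most $4\sqrt{d_jLv\,m_{j,v}}$. Sum over $j$ and $v$, using (1) and Cauchy–Schwarz:
$$\sum_kB_k\lesssim1+\sqrt{JdL\sum_{j,v}v\,m_{j,v}}+J^2d\Gamma.$$
Part 2 of Theorem 3.1, applied in each layer, gives $\sum_{j,v}v\,m_{j,v}\lesssim Z+MJL$. The lemma follows because $M\le d$ and $J\le\iota$. ∎

We can now state the main result.

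**Theorem 3.2.** Suppose Assumption 2.1 holds, and let $\rho=\iota^5\min\{H,d\}\,dL$. With probability at least $1-\delta$, if the $K$ episodes take at most $n$ steps, then Algorithm 2 satisfies all of the following.

1. **Variance of the steps.** $\ \mathrm{Reg}\lesssim\sqrt{\iota dL\Lambda}+\rho$.
2. **Variance of the returns.** $\ \mathrm{Reg}\lesssim\sqrt{\iota dL\sum_k\mathrm{Var}_k(Y_k)}+\rho$.
3. **Worst case.** $\ \mathrm{Reg}\lesssim\sqrt{\iota dLK}+\rho$.

*Proof.* We work on a good run. We use Lemma 2.1(a) at most $4+MN^2$ times, which adds at most $\delta/4$ to the failure probability. Put
$$R=\sum_k\mathbb E_kB_k,\qquad \Xi=\sum_te_t(Q^*)^2,$$
and note that $\sum_te_t(f^\circ)^2\le2\Xi+4$.

Since $f^\circ\in\mathcal C_k$, we have $V^*\le V_{U_k}+1/n$. Part 1 of Lemma 3.3 then gives $\mathrm{Reg}\le2R+1$. Lemma 2.1(a) gives $R\le2\sum_kB_k+2L$. By Lemma 3.4, every selection therefore satisfies
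$$R\lesssim\sqrt{\iota dLZ}+\iota^2d\big(L+\sqrt{L\kappa}\big).\tag{3}$$
We apply this to two selections.

**The extra forecasters, when $H<\infty$.** The sets $\mathcal C_k$ are nested, so this selection has excess $0$. For $f\in\mathcal C_k$, both $V_f(s_{h+1})$ and $V_{f^\circ}(s_{h+1})$ lie between $\min_{g\in\mathcal C_k}g(x_{h+1})$ and $U_k(x_{h+1})$. Hence
$$|e_h(f)-e_h(f^\circ)|\le W_k(x_h)+W_k(x_{h+1}).$$
The sum $\sum_hW_k(x_h)$ lies in $[0,H]$, and by Lemma 3.3 its conditional mean is at most $3H\,\mathbb E_kB_k$. By Lemma 2.1(a), its total over all episodes is at most $6HR+HL$. As $W_k^2\le W_k$, we get $Z\lesssim\Xi+H(R+L)$. Substituting in (3) and solving for $R$ gives
$$R\lesssim\sqrt{\iota dL\Xi}+\iota^2HdL.\tag{4}$$

**The forecasters of the pairs of $f^\circ$.** Here $z_t=e_t(f^\circ)^2/4$, so $Z\lesssim\Xi+1$. To bound the excess, fix a layer $j$ and a pair $q$. If $f^\circ\in\mathcal C_k$ and $q$ is the layer-$j$ pair of some member of $\mathcal C_k$, let
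$$X_k=\min\Big\{32\iota,\ 2\sum_t\big(e_t(q)-e_t(f^\circ)\big)^2\Big\},$$
where the sum is over the layer-$j$ steps of episode $k$. Otherwise let $X_k=0$. Which case applies is determined before the episode starts.

On $\{\tau<\infty\}$ bound $X_k$ by the first term of the minimum, and on $\{\tau=\infty\}$ by the second. Then (1) and part 3 of Lemma 3.3 give $\mathbb E_kX_k\le(32\iota+40)\,\mathbb E_kB_k$. By Lemma 2.1(a), $\sum_kX_k\lesssim\iota(R+L)$ simultaneously for all $j$ and $q$.

Now let $f\in\mathcal C_k$ have layer-$j$ pair $q$, and let $k'<k$. Then $f\in\mathcal C_{k'}$, and $f$ passed (T1) in episode $k'$. Moreover,
$$\big(e_t(f)^2-8z_t\big)_+\le\min\big\{e_t(f)^2,\ 2(e_t(f)-e_t(f^\circ))^2\big\}.$$
So episode $k'$ contributes at most $X_{k'}$ to the sum in Definition 3.1, and we may take $\kappa\lesssim\iota(R+L)$. Substituting in (3) and solving for $R$ gives
$$R\lesssim\sqrt{\iota dL\Xi}+\iota^5d^2L.\tag{5}$$

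**Conclusion.** By (4) and (5), $\mathrm{Reg}\lesssim\sqrt{\iota dL\Xi}+\rho$. The terms $e_t(Q^*)^2\in[0,4]$ have conditional means that sum to $\Lambda$. So $\Xi\le2\Lambda+4L$ by Lemma 2.1(a), which proves claim 1.

On a good run, capping each episode's contribution to $\Xi$ at $14\iota$ changes nothing. Applying Lemmas 2.1(a) and 2.2 to the capped contributions gives
$$\Xi\le4\sum_k\mathrm{Var}_k(Y_k)+8\,\mathrm{Reg}+14\iota L.$$
Substituting and solving for $\mathrm{Reg}$ proves claim 2. Claim 3 follows from $\mathrm{Var}_k(Y_k)\le1/4$. ∎

## 4 Applications and Optimality

Below, $\tilde O$ hides factors polylogarithmic in $n$, $1/\delta$ and the linear dimension. All bounds hold with high probability.

**Corollary 4.1 (Finite horizon).** With $H$ layers, each of eluder dimension at most $d_0$,
$$\mathrm{Reg}=\tilde O\Big(\sqrt{Hd_0\min\{\Lambda,K\}\log N}+H^2d_0\log N\Big).$$

*Proof.* Apply Theorem 3.2 with $d\le Hd_0$. ∎

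This recovers the leading term of Agarwal et al. (2023) and Zhao et al. (2024), expressed in the standard eluder dimension, and makes it adapt to the variance. It needs neither second-moment completeness nor completeness for functions outside the class.

**Corollary 4.2 (Linear Bellman completeness).** Consider an $H$-step MDP with *per-step* rewards in $[0,1]$ and bounded features in $\mathbb R^p$. Suppose the Bellman backup of every linear function is linear. Then regret $\tilde O(p\sqrt{H^3K}+p^2H^3)$ is attainable.

*Proof.* Divide the rewards by $H$. In layer $h$, take the linear functions with values in $[0,(H-h+1)/H]$. These classes are complete, and they contain $Q^*$ by backward induction. Each lies in the unit ball of a normed space of dimension at most $p$, so it contains a $1/n$-net of size at most $(3n)^p$.

By John's theorem, there are coordinates in which features have norm at most $1$ and parameters have norm at most $\sqrt p$. The eluder bound for bounded linear classes (Russo and Van Roy, 2013) then gives $d_0=O(p\log(pn))$. Apply Remark 2.1 and Corollary 4.1, and multiply by $H$. ∎

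Linear MDPs satisfy this hypothesis, and for them Zhou et al. (2021) prove a lower bound of $\Omega(p\sqrt{H^3K})$ for large $K$. So the worst-case leading terms of both corollaries are optimal up to logarithmic factors.

**Corollary 4.3 (Contextual bandits).** Suppose rewards lie in $[0,1]$ and their mean belongs to a class of $N$ functions with eluder dimension $d$. An adaptive adversary chooses each context. After seeing the action, it also chooses any reward distribution with the correct mean. If $\Lambda$ is the sum of the variances of these distributions, then
$$\mathrm{Reg}=\tilde O\big(\sqrt{d\Lambda\log N}+d\log N\big).$$

*Proof.* Take $H=1$. Let the start state consist of the context together with the distribution that the adversary would choose for each action. Algorithm 2 accesses states only through the values of functions in $\mathcal F$, so it never uses this second component. Apply Theorem 3.2. ∎

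Against such an adversary, Jia et al. (2024) prove a lower bound of $\Omega(\sqrt{d\Lambda}+d)$ whenever this quantity is at most $\sqrt{|\mathcal A|K}$. Corollary 4.3 matches it in both $d$ and $\Lambda$.

**Corollary 4.4 (Discounted problems).** Consider a stationary MDP with per-step rewards in $[0,1]$ and discount $\gamma$, with values normalized to $[0,1]$. Let each episode stop with probability $1-\gamma$ after every step. Under Assumption 2.1 with one layer and $n=2K\lceil\ln(K/\delta)/(1-\gamma)\rceil$,
$$\mathrm{Reg}=\tilde O\big(\sqrt{dK\log N}+d^2\log N\big).$$

*Proof.* Count only the last reward of each episode. The total reward is then in $[0,1]$, its mean is the normalized discounted value, and $T$ is the normalized discounted Bellman operator. The run exceeds $n$ steps with probability at most $\delta$. Apply Theorem 3.2 with $H=\infty$. ∎

Here the effective horizon enters only through logarithms and through the scale at which $d$ is measured.

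Some questions remain. Algorithm 2 enumerates the class in each layer, so our results are statistical, and we do not give an oracle-efficient version. We do not know whether the factor $\min\{H,d\}$ in the lower-order term is necessary. Finally, Corollary 4.4 uses the stationarity of $Q^*$. A time-homogeneous MDP with a hard deadline has time-dependent values, and for it we obtain only Corollary 4.1.

## Appendix A: Proofs Deferred from Section 2

**Proof of Lemma 2.1.** (a) Rescale so that $c=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum(X_t-2\mu_t)$ and $\exp\sum(\mu_t/2-X_t)$ are supermartingales. Apply Ville's maximal inequality to each.

(b) Let $\lambda=u/4$ with $u\in\mathcal V$. Since $|\lambda X_t|\le1/2$, we have $\exp(\lambda X_t-\lambda^2X_t^2)\le1+\lambda X_t$, and the right side has conditional mean at most $e^{2\lambda/n}$. Apply Ville's inequality for both signs of $X_t$ and for all $u$. With probability at least $1-2Je^{-L}$, every partial sum of length at most $n$ satisfies
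$$\Big|\sum X_t\Big|\le\frac{uA}4+\frac{4L}u+2\quad\text{for all }u\in\mathcal V,\qquad\text{where }A=\sum X_t^2\le4n.$$
If $A\le16L$, take $u=1$ to get the bound $8L+2\le10L$. Otherwise $u^*=4\sqrt{L/A}$ lies in $[1/n,1)$. Choosing $u\in\mathcal V\cap(u^*/2,u^*]$ gives the bound $3\sqrt{LA}+2$. ∎

**Proof of Lemma 2.2.** Let $g_h=V^*(s_h)-Q^*(x_h)\ge0$ and $G=\sum_hg_h$. The terms $-e_h(Q^*)$ are martingale differences, and
$$-\sum_{h\le m}e_h(Q^*)=\sum_{h\le m}(r_h+g_h)+V^*(s_{m+1})-V^*(s).$$
Taking expectations and letting $m\to\infty$ gives $\mathbb EG=V^*(s)-V^\pi(s)\le1$. This holds from every start state, so
$$\mathbb EG^2\le2\,\mathbb E\sum_hg_h\sum_{l\ge h}g_l\le2\,\mathbb EG.$$
The martingale is dominated by $G+2$, so it converges in $L^2$ to $Y+G-V^*(s)$. Therefore
$$\mathbb E\sum_he_h(Q^*)^2=\mathrm{Var}(Y+G)\le2\,\mathrm{Var}(Y)+4\,\mathbb EG,$$
which is the first claim.

This bound is at most $5$. By Markov's inequality, from any state the remaining sum of squares exceeds $10$ with probability at most $1/2$. Cut the episode into consecutive blocks, closing a block as soon as its sum of squares exceeds $10$. Each term is at most $4$, so each block has sum at most $14$. A total above $14\iota$ thus requires $\iota$ closed blocks. By the strong Markov property, this has probability at most $2^{-\iota}$. ∎

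**Proof of Lemma 2.3.** Start with $\lfloor\beta\rfloor+1$ empty lists. For $i=1,\dots,m$, append $x_i$ to a list whose current members $x$ satisfy $\sum_x\Delta_i(x)^2\le\alpha^2$. A list that violates this condition contributes at least $1$ to $\sum_{l<i}\min\{\Delta_i(x_l)^2/\alpha^2,1\}$. So at most $\lfloor\beta\rfloor$ lists violate it, and a suitable list always exists. Every list is an $\alpha$-eluder sequence, and hence has length at most $d_j$. ∎
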